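# A Short Proof of Monotonicity for Selection from a Fixed Set of Hypotheses

Claude

*Autonomous unpublished manuscript*

More data does not always make a machine learning algorithm (learner) better. Kam identified a case in which it never hurts: returning the member of a fixed finite set of hypotheses with the fewest validation errors, with ties broken uniformly. His result covers two arbitrary hypotheses, and any number of hypotheses that classify independently. This paper gives one short, self-contained proof of both statements. We run the learner before and after new data arrives, and exchange the error records of the two hypotheses it returns. The exchange shows that each move from a worse to a better hypothesis is at least as likely as the reverse move.

## I. Introduction

A learner is monotone if its expected true error never increases with the sample size. Even empirical risk minimisation can fail to be monotone [1]. A wrapper algorithm can repair any classification learner, but the construction of Bousquet et al. [2] uses exponentially growing validation samples.

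As a step towards linear growth, Kam [3] studied the algorithm $M$ that returns the empirically best member of a fixed set $H$. He answered two questions positively:

1) Is $M$ monotone for two hypotheses, whatever the dependence between their errors?
2) Is $M$ monotone for $k$ hypotheses that classify independently?

The second answer is his main theorem. We obtain both answers together from one observation. If $M$ returns $h_i$ on a sample and $h_j$ on an extension of it, then $h_j$ has no more errors than $h_i$ on the extension. When $h_j$ is truly the better hypothesis, exchanging their error records cannot make the outcome more likely.

Section II reviews earlier proofs. Sections III and IV give the setting and the algorithm, and Section V contains the entire proof. Sections VI and VII discuss the result and conclude. The two appendices are supplements on which the proof does not depend.

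## II. Related Works

Kam [3] assigns a probability to each of the $2^k-1$ possible sets of tied best hypotheses, and follows the mass that flows between these sets when an instance is added. One lemma and a binomial identity cancel the outflows. The inflows are regrouped and compared by a second lemma. Two dependent hypotheses need a separate calculation.

Bousquet et al. [2] prove that the same algorithm is monotone over the cyclic label shifts of a classifier, a set in which exactly one hypothesis is right on each instance. They use symmetrisation and Chebyshev's sum inequality, and describe this as the most technical proof in their paper.

The simplest earlier route to Kam's main theorem that we know comes from ranking and selection. Bahadur [4] and Bahadur and Goodman [5] showed, under a likelihood ratio condition, that selecting the empirically best population is optimal among rules that treat the populations symmetrically. See also Lehmann [6] and Eaton [7]. Running $M$ after discarding the newest instances is such a rule, so monotonicity follows. The work then lies in the optimality theorem. Its usual proof puts a uniform prior on the $k!$ assignments of parameters to populations and identifies the Bayes rule. D'Archivio et al. [8, Lemma 4] recently proved an analogue for plurality voting, by showing that plurality plays a guessing game optimally.

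Two of our ingredients are old. The inequality between the likelihoods of an outcome and its transposition underlies the classical selection theory (see also [9]). Pairing the terms $(i,j)$ and $(j,i)$ is the standard proof of Chebyshev's sum inequality, and Kam's proof ends with a similar pairing. Our contribution is to apply these ingredients to the joint outcome of two runs of $M$, which makes both the flows and the optimality theorem unnecessary.

## III. Background

### A. Notation and Setting

Let $H=\{h_1,\dots,h_k\}$ be a fixed set of classifiers. Labelled instances are drawn i.i.d. from a distribution $D$, and $S_t$ consists of the first $t$ of them. The true error $\epsilon_i$ is the probability that $h_i$ misclassifies an instance.

The *error table* of $S_n$ is the array $x\in\{0,1\}^{k\times n}$ with $x_{is}=1$ when $h_i$ misclassifies instance $s$. Its columns are i.i.d. We write $P(x)$ for the probability of the table $x$, and use the convention $0^0=1$.

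## IV. Algorithm

**Algorithm 1** (Kam [3]). The procedure $M(H,S_t)$ is:

1. Count the errors of each hypothesis on $S_t$.
2. Return a uniformly random hypothesis among those with the smallest count.

For $t=0$ all hypotheses are tied. The algorithm reads only the error table, so it can be run on any table. It is *symmetric*: exchanging two rows exchanges the probabilities of returning the corresponding hypotheses.

Let $E_t$ be the expected true error of $M(H,S_t)$, averaged over the sample and the tie-breaking.

## V. Theoretical Results

### A. Assumptions

The hypotheses *classify independently* if the $k$ entries of a column are mutually independent. This is the assumption used in [3, Equation 9]. It holds in particular when each row is computed from its own validation sample. The prose of [3] describes independence in terms of pairs, but pairwise independence alone would make Theorem 2 false (Appendix B).

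**Theorem 1 (Two hypotheses [3]).** *If $|H|=2$, then $E_n\le E_t$ for every $D$ and all $n\ge t\ge0$.*

**Theorem 2 ($k$ hypotheses [3]).** *If the hypotheses in $H$ classify independently, then $E_n\le E_t$ for all $n\ge t\ge0$.*

### B. Theorems 1 and 2

#### 1. To Prove

Run $M$ on $S_t$ and again on its extension $S_n$, breaking ties independently. Let $q_{ij}$ be the probability that the first run returns $h_i$ and the second returns $h_j$. Then

$$
E_t-E_n=\sum_{i,j}q_{ij}(\epsilon_i-\epsilon_j)=\sum_{i,j:\ \epsilon_i>\epsilon_j}(q_{ij}-q_{ji})(\epsilon_i-\epsilon_j). \tag{1}
$$

It therefore suffices to prove that $q_{ij}\ge q_{ji}$ whenever $\epsilon_i>\epsilon_j$.

#### 2. Proof

For a table $x$, let $w(x)$ be the probability that the two runs on $x$ return $h_i$ and then $h_j$. Let $x'$ be $x$ with rows $i$ and $j$ exchanged. By symmetry, the runs on $x'$ return $h_j$ and then $h_i$ with the same probability $w(x)$. Since $x\mapsto x'$ is a bijection,

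$$
q_{ij}-q_{ji}=\sum_x w(x)\,\bigl(P(x)-P(x')\bigr). \tag{2}
$$

Let $\alpha$ be the probability that $h_i$ is wrong and $h_j$ is right on an instance, and let $\beta$ be the probability of the reverse. Then $\alpha-\beta=\epsilon_i-\epsilon_j>0$. Suppose $x$ has $a$ columns of the first kind and $b$ of the second. The other rows, if there are any, are independent of rows $i$ and $j$, so

$$
P(x)=C\alpha^a\beta^b,\qquad P(x')=C\alpha^b\beta^a, \tag{3}
$$

where $C\ge0$ is the probability of the entries that the exchange leaves unchanged.

If $w(x)>0$, the second run can return $h_j$, so row $j$ has no more errors than row $i$. This means $a\ge b$, and hence $P(x)\ge P(x')$ by (3). Every term of (2) is therefore nonnegative, which proves both theorems. ∎

### C. Dependent Hypotheses

Independence was used only in (3), to separate the two exchanged rows from the others. For $k=2$ there are no others, which is why Theorem 1 needs no assumption.

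Equation (3) also holds if exactly one hypothesis is right on each instance. Each of the two kinds of column is then a single pattern, of probability $\alpha$ or $\beta$. Take $C$ to be the product of the probabilities of the remaining columns, or $C=0$ if some column does not have exactly one correct entry. The proof thus also gives the monotonicity lemma of Bousquet et al. [2].

## VI. Discussion

Compared with [3], the proof never computes the probability of a tie or the chance of winning one. Both are absorbed in (2), and all we need about $w(x)$ is that it is nonnegative and vanishes when $a<b$. There are no sums over subsets of $H$, no binomial coefficients and no separate argument for the dependent case. Equal true errors, and true errors of $0$ or $1$, need no special treatment.

The route through selection theory, written out in full, has five steps:

1. Introduce the $k!$ permuted models and a prior on them.
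2. Show that the risk of a symmetric rule equals its Bayes risk.
3. Prove the likelihood inequality for a transposition.
4. Pair the permuted models to order the posterior risks, and so identify the Bayes rule.
5. Compare that rule with the one that discards data.

Our proof keeps step 3 and replaces the other four by the identities (1) and (2). It works under the true distribution throughout.

The shorter argument loses no quantitative information. Kam suggests looking for a lower bound on $E_t-E_{t+1}$, and Appendix A reads one off from (2), together with an exact formula. That bound depends on $D$, and we make no claim about wrappers whose hypothesis set grows.

## VII. Conclusion

Both of Kam's theorems follow from exchanging two rows of the error table. When data is added, Algorithm 1 is at least as likely to move from a given hypothesis to a better one as to make the opposite move. Its expected true error therefore cannot increase.

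## Appendix A. Exact Gain from One Instance

Assume the setting of Theorem 1 or 2. Let $V$ be the set of hypotheses with the fewest errors on $S_t$, and let $\sigma_V^2$ be the variance of the true error of a uniformly chosen member of $V$. Let $N_{ij}$ count the members of $V\setminus\{h_i,h_j\}$ that are right on instance $t+1$.

**To prove**

$$
E_t-E_{t+1}=\sum_{i<j}c_{ij}(\epsilon_i-\epsilon_j)^2\ \ge\ \mathbb E\,\sigma_V^2,
\qquad
c_{ij}=\mathbb E\left[\frac{\mathbf 1\{h_i,h_j\in V\}}{|V|\,(1+N_{ij})}\right]. \tag{4}
$$

**Proof** Take $n=t+1$ in (2). The terms with $a=b$ vanish by (3), so consider the tables with $w(x)>0$ and $a>b$. Since $w(x)>0$ requires $h_i\in V$, these are exactly the tables in which $h_i,h_j\in V$ and, on the last instance, $h_i$ is wrong and $h_j$ is right.

On such a table, the second run chooses among the members of $V$ that are right on the last instance. Hence $w(x)=1/(|V|(1+N_{ij}))$. The exchange preserves $V$ and $N_{ij}$ and reverses the last outcome of the pair. Under $P$, that outcome is independent of $(V,N_{ij})$. Thus

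$$
q_{ij}-q_{ji}=\alpha c_{ij}-\beta c_{ij}=c_{ij}(\epsilon_i-\epsilon_j),
$$

and (1) gives the equality in (4). The inequality follows from $1+N_{ij}\le|V|$ for $h_i,h_j\in V$, together with

$$
\sigma_V^2=\frac1{|V|^2}\sum_{i<j:\ h_i,h_j\in V}(\epsilon_i-\epsilon_j)^2. \qquad ∎
$$

The cases $a=b$ and $a>b$ play the roles of Kam's outflow equality and inflow inequality.

## Appendix B. Pairwise Independence Is Not Enough

**To prove** There are four hypotheses with pairwise independent errors for which $E_2>E_1$.

**Proof** Let an instance be $z\in\{0,1\}^4$ with label $0$, and let $h_i(z)=z_i$. Draw $(z_1,z_2,z_3)$ uniformly from $\{000,011,101,110\}$. Independently, let $z_4=0$ with probability $p$. The four errors are pairwise independent, with $\epsilon_1=\epsilon_2=\epsilon_3=\frac12$ and $\epsilon_4=1-p$. So $E_t=\frac12+(\frac12-p)r_t$, where $r_t$ is the probability of returning $h_4$ on $S_t$.

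After one instance,

$$
r_1=p\left(\tfrac14\cdot\tfrac14+\tfrac34\cdot\tfrac12\right)=\tfrac{28}{64}\,p.
$$

After two instances, the sorted error counts of $h_1,h_2,h_3$ are $(0,0,0)$, $(0,1,1)$, $(0,2,2)$ or $(1,1,2)$, with probabilities $\frac1{16},\frac6{16},\frac3{16},\frac6{16}$. Hence

$$
r_2=p^2\left(\tfrac1{16}\cdot\tfrac14+\tfrac9{16}\cdot\tfrac12+\tfrac6{16}\right)+2p(1-p)\cdot\tfrac6{16}\cdot\tfrac13=\tfrac{16+27p}{64}\,p.
$$

Therefore $E_2-E_1=\frac1{64}\,p\,(\frac12-p)(27p-12)$, which is positive for $\frac49<p<\frac12$. ∎
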